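# Generating Permutation Equivariant Layers for Symmetric Tensors from Local Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

The permutation equivariant linear layers on symmetric tensors of order $k$ have a basis indexed by bipartitions, whose size grows rapidly with $k$. We ask which of these layers can be obtained by adding and composing layers that act on only $r$ indices at a time, and we give an exact characterisation for every dimension, every order and every $r\ge2$. Two explicit layers generate every layer when $k\le 11$. For all $k$, they do so at depth $O(k)$ up to a list of scalars. However, no fixed $r$ suffices for all orders. The first failure for $r=2$ occurs at $k=12$, and the failures correspond to solutions of the Prouhet–Tarry–Escott problem. In large dimension, the least sufficient $r$ lies between $k^{1/6}$ and $k^{1/5}$, up to logarithmic factors. Allowing hidden tensors of order $k+1$ removes the obstruction.

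## 1. Introduction

Pearce-Crump (2025) characterised the $S_n$-equivariant linear maps $S^k(\mathbb R^n)\to S^l(\mathbb R^n)$. A general map has one weight for each of the $p_n(k,l)$ bipartitions of $(k,l)$ with at most $n$ blocks. For $k=l$ and large $n$, the counts are $2,9,31,109,339,\dots$, and each weight comes with its own tensor operation.

Deep networks usually build complicated maps from a few simple ones. For unsymmetrised tensors this is always possible, because the partition algebra is generated by diagrams that act on at most two strands (Halverson & Ram, 2005). That construction passes through tensors that are not symmetric, so it stores $n^k$ entries per channel in place of $\binom{n+k-1}{k}$. This leads to our question.

> Which equivariant layers on $S^k(\mathbb R^n)$ can be built, without leaving $S^k(\mathbb R^n)$, from layers that act on $r$ indices at a time?

We answer it in Theorem 6.3. A layer acts by a scalar on each irreducible representation of $S_n$ that first appears at order $k$. We show that it can be built exactly when these scalars agree on any two Young diagrams whose column heights have the same first $r+1$ power sums. For $r=2$, two generators are enough: a sum of pooling operations and an entrywise rescaling. We determine the depth that they require. It is $\Theta(k)$ for layers whose scalars vanish and, when $n\ge2k$, it is $\Theta(k^{3/2})$ in general (Theorems 6.2 and 6.4). We then show that the required $r$ grows polynomially with $k$ (Theorem 7.3), although our upper and lower exponents do not match.

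## 2. Related Work

**Centraliser Algebras of Symmetric Powers.** The algebra $\operatorname{End}_{S_n}(S^k(\mathbb R^n))$ has been studied as the multiset partition algebra (Narayanan et al., 2023; Orellana & Zabrocki, 2023) and as the spherical partition algebra (Bastías et al., 2024). The closest result to ours is the generating set of Wilson (2023, Section 7). For a single symmetric power it amounts, in the notation below, to $H$ and the maps $w_{a,a}$ for all $a\le k$, so it includes maps that act on all $k$ indices. We determine what each initial segment of this list generates, and we show that no other layers of the same locality generate more.

**Invariant Differential Operators.** If the order of the tensors may vary freely, then generation by a few operators is known (Wallach, 1993; Levasseur & Stafford, 1995). Our commutator identities are standard for the Lie algebra $W_{1+\infty}$, and generators like our $E,F,U$ appear in Schiffmann & Vasserot (2013). Section 4 is a version of this argument that keeps track of word lengths and intermediate orders. Our main results concern a fixed order, where the conclusion changes.

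**Symmetry and Locality.** Local symmetric quantum gates can fail to generate all symmetric unitaries (Marvian, 2022; Kazi et al., 2024). Those results concern Lie algebras, whereas our obstruction survives arbitrary sums and products. Kemp & Ramgoolam (2020) separate Young diagrams by a different family of moments in order to generate the centre of the group algebra of $S_n$. In Section 7 we use the classical pigeonhole argument for the Prouhet–Tarry–Escott problem (Wright, 1935) and a theorem of Borwein et al. (1999).

## 3. Local Layers on Symmetric Powers of $\mathbb R^n$

Fix $n\ge2$, and let $P_k$ be the space of homogeneous polynomials of degree $k$ in $x_1,\dots,x_n$. We identify $S^k(\mathbb R^n)$ with $P_k$ by sending a symmetric tensor $T$ to $\sum_{I\in[n]^k}T_Ix_I$, where $x_I=x_{i_1}\cdots x_{i_k}$. A **layer** is an element of $\operatorname{Hom}_{S_n}(P_k,P_l)$. We write $\mathcal E_k=\operatorname{End}_{S_n}(P_k)$.

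**Definition 3.1.** Let $1\le r\le k$. A layer in $\mathcal E_k$ is **$r$-local** if it has the form
$$T\mapsto \operatorname{Sym}\big((V\otimes \mathrm{id}^{\otimes(k-r)})T\big),\qquad V\in \operatorname{End}_{S_n}((\mathbb R^n)^{\otimes r}),$$
where $\operatorname{Sym}$ averages over the orderings of the indices. We write $\mathcal A_{k,r}$ for the algebra generated by the $r$-local layers.

An $r$-local layer is also $r'$-local for $r\le r'\le k$, and every layer in $\mathcal E_k$ is $k$-local. On polynomials, the layer in Definition 3.1 is the invariant differential operator
$$\frac{(k-r)!}{k!}\sum_{I,J\in[n]^r}V_{I,J}\,x_I\,\partial_J. \tag{1}$$

**Definition 3.2.** Let $w_{a,b}=\sum_i x_i^a\partial_i^b$, and set
$$E=w_{1,0},\qquad F=w_{0,1},\qquad U=\tfrac12w_{2,2},\qquad H=EF.$$

The map $E$ broadcasts along a new index, and $F$ pools over an index. The other two maps preserve the order:
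$$(HT)_{i_1,\dots,i_k}=\sum_{a=1}^k\sum_{j=1}^n T_{i_1,\dots,i_{a-1},j,i_{a+1},\dots,i_k},\qquad (UT)_I=\#\{a<b: i_a=i_b\}\,T_I.$$
By (1), $H$ is $1$-local, $U$ is $2$-local and $w_{a,a}$ is $a$-local.

**Definition 3.3.** A **word** of length $L$ in some given maps is a composition of $L$ of them. A layer has **depth at most $L$** in these maps if it is a linear combination of words of length at most $L$, including the identity.

These are the maps computed by linear networks with $L$ stages and any number of channels, where each connection between channels is a linear combination of the identity and the given maps.

## 4. Generation with Changes of Order

We first allow the intermediate order to vary. The following lemma is proved in Appendix A.

**Lemma 4.1.** *Let $W$ be an $S_n$-invariant linear combination of operators $x^\alpha\partial^\beta$ with $|\beta|\le r$ and $|\alpha|-|\beta|=s$. Then $W$ is a linear combination of products*
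$$w_{a_1,b_1}\cdots w_{a_t,b_t},\qquad a_1-b_1\ge\dots\ge a_t-b_t, \tag{2}$$
*where $t\ge0$, $(a_i,b_i)\neq(0,0)$, $\sum b_i\le r$ and $\sum(a_i-b_i)=s$.*

**Lemma 4.2.** *For $(a,b)\ne(0,0)$, the operator $w_{a,b}$ is a linear combination of words in $E,F,U$ of length at most $2(a+b)$. The words contain no $F$ if $a>b$, no $E$ if $a<b$, and exactly one of each if $a=b$.*

*Proof.* Operators in different variables commute, so the following identities can be checked on powers of one variable:
$$[U,w_{a+1,a}]=w_{a+2,a+1}+a\,w_{a+1,a},\qquad [w_{a,a+1},U]=w_{a+1,a+2}+a\,w_{a,a+1},$$
$$[w_{a,b},E]=b\,w_{a,b-1},\qquad [F,w_{a,b}]=a\,w_{a-1,b}.$$
By the first identity and induction, $w_{a,a-1}$ is a combination of words with one $E$ and at most $a-1$ copies of $U$. For $a>b$, taking $a-1-b$ commutators with $E$ gives a nonzero multiple of $w_{a,b}$, with words of length at most $2a$. The case $a<b$ follows in the same way from the second and fourth identities. Finally, $(a+1)w_{a,a}=[F,w_{a+1,a}]$ uses words of length at most $a+2\le4a$. $\square$

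**Theorem 4.3.** *Every layer $P_k\to P_l$ has depth at most $2(k+l)$ in $E,F,U$. The words can be chosen so that all intermediate orders are at most $\max(k,l)$ if $k\neq l$, and at most $k+1$ if $k=l$.*

*Proof.* A layer $W$ is the restriction to $P_k$ of the invariant operator $\sum_{|\beta|=k}W(x^\beta)\,\partial^\beta/\beta!$. By Lemma 4.1, it is a combination of products (2) with $\sum b_i\le k$ and $\sum a_i\le l$. Expanding each factor by Lemma 4.2 gives the bound on length.

Read such a product from right to left. The factors with $a_i<b_i$ lower the order to some $m\le\min(k,l)$, and we discard the product if $m<0$. The factors with $a_i=b_i$ then stay at orders at most $m+1$. The remaining factors raise the order from $m$ to $l$. If $k\neq l$, then $m+1\le\max(k,l)$. $\square$

**Example 4.4.** The four-dimensional space of layers $P_2\to P_1$, for $n\ge3$, has the basis $F$, $FU$, $EFF$, $EFFU$. Up to a factor of $2$, these return the row sums, the diagonal, the broadcast total sum and the broadcast trace.

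**Remark 4.5.** The depth is optimal within a factor of $2$. For $k,l\ge1$, the orbit basis element $X_\pi$ for the bipartition $\pi=\{[k,0],[0,l]\}$ sends $x_i^k$ to $\sum_{j\ne i}x_j^l$ and kills all other monomials. A word that produces $x_2^l$ from $x_1^k$ contains at least $k$ copies of $F$ and $l$ copies of $E$.

## 5. The Top Components of $S^k(\mathbb R^n)$

We now identify the part of a layer for which the extra order in Theorem 4.3 might be needed. For a partition $\lambda$ of $n$ whose Young diagram has column heights $c_1,c_2,\dots$, define
$$m_a(\lambda)=\sum_j\binom{c_j}{a+1},\qquad a\ge1.$$

We use two classical facts about the absolutely irreducible real representation $S^\lambda$ of $S_n$.

1. Its multiplicity in $P_d$ is the number of semistandard tableaux of shape $\lambda$ with entries in $\{0,1,2,\dots\}$ that sum to $d$ (see Narayanan et al., 2023, Section 4). Hence it occurs in $P_d$ exactly when $d\ge m_1(\lambda)$, and it occurs once when $d=m_1(\lambda)$.
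2. This first copy, which we call $Z_\lambda$, is spanned by the Specht polynomials (Specht, 1935). Each is obtained by filling the diagram with $x_1,\dots,x_n$ and multiplying the Vandermonde determinants of the columns.

**Definition 5.1.** Let $\Lambda_k=\{\lambda\vdash n: m_1(\lambda)=k\}$. The spaces $Z_\lambda$ with $\lambda\in\Lambda_k$ are the **top components** of $P_k$. By Schur's lemma, a layer $W\in\mathcal E_k$ acts on $Z_\lambda$ by a scalar $\chi_\lambda(W)$. These scalars give a surjective algebra homomorphism $\mathcal E_k\to\mathbb R^{\Lambda_k}$, whose kernel we denote by $\mathcal I_k$.

From now on, we assume that $k\ge2$.

**Proposition 5.2.** *Every $W\in\mathcal I_k$ is a linear combination of words in $E,F,U$ of length at most $8k$ whose intermediate orders are at most $k$.*

*Proof.* Decompose $P_k$ into irreducible summands. A summand that is not a top component has an isomorphic copy in $P_{k-1}$. The projection onto it therefore factors as $B_jC_j$, for layers $C_j:P_k\to P_{k-1}$ and $B_j:P_{k-1}\to P_k$. Since $W$ kills the top components, $W=\sum_j(WB_j)C_j$. Apply Theorem 4.3 to $WB_j$ and to $C_j$. $\square$

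**Proposition 5.3.** *For $\lambda\in\Lambda_k$, we have $\chi_\lambda(w_{a,a})=a!\,m_a(\lambda)$. If $W$ is $r$-local, then $\lambda\mapsto\chi_\lambda(W)$ is a polynomial in $m_2,\dots,m_r$. If $r=2$, then it is an affine function of $m_2$.*

*Proof.* The operator $w_{a,a}$ multiplies $x^\alpha$ by $a!\sum_i\binom{\alpha_i}{a}$. In every monomial of a Specht polynomial, the variables in a column of height $c$ have exponents $0,1,\dots,c-1$. The first claim follows from $\sum_{e<c}\binom ea=\binom c{a+1}$.

By (1) and Lemma 4.1, $W$ is a combination of products (2) with $\sum a_i=\sum b_i\le r$. If some factor has $a_i\neq b_i$, then the rightmost factor lowers the order. It therefore kills $Z_\lambda$, since $S^\lambda$ does not occur at lower orders. Each remaining product acts on $Z_\lambda$ by $\prod_i a_i!\,m_{a_i}(\lambda)$ with $\sum a_i\le r$, and $m_1(\lambda)=k$ is constant. $\square$

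## 6. Generation at a Fixed Order

The next lemma shows that $H$ and $U$, acting at order $k$, can imitate any word that passes through lower orders. After an initial cost of $k$, each letter costs only a constant amount of depth.

**Lemma 6.1.** *Let $W:P_k\to P_k$ be a word of length $L$ in $E,F,U$ whose intermediate orders are at most $k$. Then $W$ has depth at most $k+5L$ in $H,U$.*

*Proof.* **Step 1: separating the mean.** Put $u=\frac1n\sum_ix_i$ and $y_i=x_i-u$. Let $Y_d$ be the space of homogeneous polynomials of degree $d$ in the $y_i$. Then
$$P_m=\bigoplus_{d=0}^m u^{m-d}Y_d .$$
For $g\in Y_d$, we have
$$\partial_ig\in Y_{d-1},\qquad \sum_i\partial_ig=0,\qquad \sum_iy_i\partial_ig=dg.$$
It follows that $E(u^sg)=nu^{s+1}g$, $F(u^sg)=su^{s-1}g$ and $H(u^sg)=ns\,u^sg$. Moreover,
$$\partial_i^2(u^sg)=\tfrac{s(s-1)}{n^2}u^{s-2}g+\tfrac{2s}{n}u^{s-1}\partial_ig+u^s\partial_i^2g.$$
Multiplying by $\frac12(u+y_i)^2$, summing over $i$ and using $\sum_i y_i=0$, we obtain
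$$
\begin{aligned}
U(u^sg)={}&u^{s+2}A_{-2}g+u^{s+1}A_{-1}g+u^s\Big(A_0+\tfrac{s(s-1)+4sd}{2n}\Big)g\\
&+s\,u^{s-1}A_1g+s(s-1)\,u^{s-2}A_2g.
\end{aligned}\tag{3}
$$
Here the maps $A_j:Y_d\to Y_{d+j}$ do not depend on $s$:
$$A_{-2}=\tfrac12\sum\partial_i^2,\quad A_{-1}=\sum y_i\partial_i^2,\quad A_0=\tfrac12\sum y_i^2\partial_i^2,\quad A_1=\tfrac1n\sum y_i^2\partial_i,\quad A_2=\tfrac1{2n^2}\sum y_i^2.$$

**Step 2: moving each letter to order $k$.** Let $\Pi_d$ be the projection of $P_k$ onto the summand $u^{k-d}Y_d$. For $0\le m\le k$, let $\iota_m:P_m\to P_k$ be multiplication by $u^{k-m}$. Let $\kappa_m:P_k\to P_m$ send $u^{k-d}g$, for $g\in Y_d$, to $u^{m-d}g$ if $d\le m$ and to $0$ otherwise.

We may assume that $W$ does not pass through a negative order, since it is then zero. As $\kappa_m\iota_m=\mathrm{id}$ and $\iota_k=\kappa_k=\mathrm{id}$, we can replace each letter $G:P_m\to P_{m'}$ of $W$ by $\iota_{m'}G\kappa_m$. By Step 1,
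$$\iota_{m+1}E\kappa_m=n\sum_{d\le m}\Pi_d,\qquad \iota_{m-1}F\kappa_m=\sum_{d\le m}(m-d)\Pi_d.$$
Comparing (3) for $s=m-d$ with (3) for $s=k-d$ gives
$$\iota_mU\kappa_m=\sum_{\substack{d,d'\le m\\|d'-d|\le2}}\gamma_{d',d}\,\Pi_{d'}U\Pi_d+\sum_{d\le m}\gamma_d\,\Pi_d$$
for some scalars $\gamma_d$. Here $\gamma_{d',d}=1$ for $d'\le d$, and
$$\gamma_{d+1,d}=\frac{m-d}{k-d},\qquad \gamma_{d+2,d}=\frac{(m-d)(m-d-1)}{(k-d)(k-d-1)}.$$
The denominators are nonzero because $d'\le m\le k$. Hence $W$ is a linear combination of products
$$\Pi_{d_j}U\,\Pi_{d_{j-1}}U\cdots U\,\Pi_{d_0},\qquad 0\le j\le L. \tag{4}$$

**Step 3: removing the projections.** The $\Pi_d$ are the spectral projections of $H$ for the distinct eigenvalues $n(k-d)$. So $\Pi_{d_0}$ is a polynomial in $H$ of degree at most $k$. By (3), the image of $U\Pi_d$ lies in a sum of at most five eigenspaces of $H$. Interpolating at these eigenvalues gives
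$$\Pi_{d'}U\Pi_d=q(H)\,U\Pi_d,\qquad \deg q\le4.$$
Making this replacement in (4) from left to right gives depth at most $k+5j$. $\square$

**Theorem 6.2.** *Every layer in $\mathcal I_k$ has depth at most $41k$ in $H,U$, and some layer in $\mathcal I_k$ requires depth at least $k$.*

*Proof.* The upper bound follows from Proposition 5.2 and Lemma 6.1.

For the lower bound, take $X_\pi$ from Remark 4.5 with $l=k$. Its image lies in the span of the $x_j^k$, which is isomorphic to $P_1$. Since $k\ge2$, it follows that $X_\pi\in\mathcal I_k$. The map $U$ preserves exponents, and $H$ lowers the exponent of $x_1$ by at most one. So a word that produces $x_2^k$ from $x_1^k$ has length at least $k$. $\square$

For $\lambda,\nu\in\Lambda_k$, write $\lambda\sim_r\nu$ if $m_a(\lambda)=m_a(\nu)$ for all $2\le a\le r$. We can now answer our question.

**Theorem 6.3.** *For all $n\ge2$ and $2\le r\le k$,*
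$$\mathcal A_{k,r}=\{W\in\mathcal E_k:\ \chi_\lambda(W)=\chi_\nu(W)\text{ whenever }\lambda\sim_r\nu\}.$$
*This unital algebra is generated by $H,w_{2,2},\dots,w_{r,r}$, and its dimension is*
$$p_n(k,k)-|\Lambda_k|+|\Lambda_k/{\sim_r}|.$$

*Proof.* The right hand side is an algebra, and it contains every $r$-local layer by Proposition 5.3.

Conversely, let $\mathcal B\subseteq\mathcal A_{k,r}$ be the unital algebra generated by the listed layers. It contains $\mathcal I_k$ by Theorem 6.2. By Proposition 5.3, its image in $\mathcal E_k/\mathcal I_k=\mathbb R^{\Lambda_k}$ contains $m_2,\dots,m_r$. By polynomial interpolation, the image contains every function that is constant on the classes of $\sim_r$. Hence $\mathcal B$ contains the right hand side. The dimension formula follows from $\dim\mathcal E_k=p_n(k,k)$. $\square$

In particular, $H$ and $U$ generate everything that the $2$-local layers generate. If $k>\binom n2$, then $\Lambda_k$ is empty, so they produce every layer at depth at most $41k$. When $n$ is large, the top components determine the depth.

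**Theorem 6.4.** *Let $N$ be the number of values taken by $m_2$ on $\Lambda_k$. Let $L$ be the least integer such that every element of $\mathcal A_{k,2}$ has depth at most $L$ in $H,U$. Then*
$$\max(k,N-1)\le L\le\max(41k,N-1).$$
*The lower bound $N-1$ holds even if all $2$-local layers are allowed as letters. If $n\ge2k$, then $N=\Theta(k^{3/2})$, so $L=N-1$ for all sufficiently large $k$.*

The proof is given in Appendix A.

## 7. The Prouhet–Tarry–Escott Obstruction

Two diagrams in $\Lambda_k$ have the same size and the same value of $m_1$. Hence $\lambda\sim_r\nu$ says that their column heights $c_j$ and $c'_j$ satisfy
$$\sum_j c_j^{\,a}=\sum_j (c'_j)^a\qquad\text{for } a=1,\dots,r+1.$$
These are the Prouhet–Tarry–Escott equations. By Theorem 6.3, the $r$-local layers generate $\mathcal E_k$ exactly when there is no solution with $\lambda\neq\nu$ in $\Lambda_k$.

**Remark 7.1.** An element of $\Lambda_k$ is determined by its columns of height at least $3$, and only these columns contribute to $m_a$ for $a\ge2$. If $n\ge2k$, then every multiset of heights at least $3$ with $\sum\binom c2\le k$ occurs. Indeed, we can add columns of height $2$ until $m_1=k$. The diagram then has at most $2k$ boxes, because $c\le2\binom c2$ for $c\ge2$, and we complete it with columns of height $1$.

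**Proposition 7.2.** *If $k\le11$, then $H$ and $U$ generate $\mathcal E_k$ for every $n$. If $k\ge12$ and $n\ge2k-8$, then the $2$-local layers do not generate $\mathcal E_k$.*

*Proof.* The multisets of heights at least $3$ with $\sum\binom c2\le11$ are as follows.

| Heights | none | 3 | 3,3 | 3,3,3 | 4 | 4,3 | 5 |
|---|---|---|---|---|---|---|---|
| $m_2$ | 0 | 1 | 2 | 3 | 4 | 5 | 10 |

The values of $m_2$ are distinct, which proves the first claim.

For the second, let $\lambda$ have one column of height $4$ and $k-6$ of height $2$. Let $\nu$ have four columns of height $3$ and $k-12$ of height $2$. Complete both to size $n$ with columns of height $1$. Both diagrams have $m_1=k$ and $m_2=4$. $\square$

For example, when $k=12$ and $n\ge16$, the two partitions are $(n-9,7,1,1)$ and $(n-8,4,4)$. Every linear network of $2$-local layers acts by the same scalar on these two inequivalent components. It therefore differs from the projection onto one of them by at least $\frac12$ in any operator norm. Together with Lemma 6.1, Proposition 7.2 also shows that the order $k+1$ in Theorem 4.3 cannot in general be reduced to $k$.

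In physical terms, $H$ and $U$ are, up to constants, the hopping and interaction terms of the Bose–Hubbard model on the complete graph. The example gives a degeneracy of every permutation invariant two-body Hamiltonian for twelve bosons on at least sixteen sites.

For $n\ge2k$, let $\rho(k)$ be the least $r\ge2$ with $\mathcal A_{k,r}=\mathcal E_k$. By Remark 7.1, it does not depend on $n$, and the same $r$ suffices for all smaller $n$.

**Theorem 7.3.** *There are absolute constants $C_1,C_2>0$ such that, for all $k\ge2$,*
$$C_1\,\frac{k^{1/6}}{(\log k)^{1/2}}\ \le\ \rho(k)\ \le\ C_2\,k^{1/5}(\log k)^{2/5}.$$
*For fixed $r\ge2$ and $n\ge2k$, the codimension of $\mathcal A_{k,r}$ in $\mathcal E_k$ is at least $2^{\Omega(k^{1/3})}$ as $k\to\infty$.*

The proof is given in Appendix A.

## 8. Conclusion

We determined which permutation equivariant layers on symmetric tensors are generated by $r$-local layers. Two local layers account for everything outside the top components, at a depth that is optimal up to a constant. On the top components there is an arithmetic obstruction for every fixed $r$, and it disappears when one extra index is available.

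The exact growth of $\rho(k)$ remains open. Theorem 6.3 reduces it to a question about equal power sums, and we expect the exponent $1/6$ to be correct. Our constructions carry over to ReLU networks through $t=\operatorname{ReLU}(t)-\operatorname{ReLU}(-t)$, but our lower bounds concern linear networks only. We have not studied the number of channels, the size of the weights, or training.

## A. Supplementary Proofs

**Proof of Lemma 4.1.** We induct on $r$, starting from $r=-1$, where $W=0$. Take the terms of $W$ with $|\beta|=r$ and replace each $\partial_i$ by a commuting variable $\xi_i$. The result, called the symbol, is an invariant polynomial of degree $r$ in $\xi$ and $r+s$ in $x$. It is a combination of orbit sums of monomials. These orbit sums are indexed by the bipartitions $\pi=\{[b_1,a_1],\dots,[b_t,a_t]\}$ of $(r,r+s)$ with $t\le n$ blocks.

For such a $\pi$, the product
$$\prod_{i=1}^t\Big(\sum_{j=1}^n x_j^{a_i}\xi_j^{b_i}\Big)$$
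is a positive multiple of the orbit sum of $\pi$ plus a combination of orbit sums with fewer blocks. By induction on the number of blocks, the symbol of $W$ is a combination of these products.

Each product is the symbol of $w_{a_1,b_1}\cdots w_{a_t,b_t}$ with the factors in any order, so we may use the order in (2). Subtracting the corresponding combination from $W$ leaves an invariant operator with $|\beta|\le r-1$ and the same $s$. $\square$

**Proof of Theorem 6.4.** Let $W\in\mathcal A_{k,2}$. By Theorem 6.3, there is a polynomial $q$ of degree at most $N-1$ with $\chi_\lambda(W)=q(m_2(\lambda))$ for all $\lambda\in\Lambda_k$, where we take $q=0$ if $N=0$. Since $\chi_\lambda(U)=m_2(\lambda)$, we have $W-q(U)\in\mathcal I_k$. Theorem 6.2 now gives the upper bound, and it also gives $L\ge k$.

By Proposition 5.3, a layer of depth at most $j$ in the $2$-local layers acts on the top components by a polynomial in $m_2$ of degree at most $j$. If $N\ge1$, then $\mathcal A_{k,2}$ contains a layer that acts by the indicator function of one value of $m_2$. Its polynomial is nonzero and has $N-1$ roots, so $j\ge N-1$.

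It remains to estimate $N$. A column of a diagram in $\Lambda_k$ has height $c\le1+\sqrt{2k}$. Since $\binom c3=\frac{c-2}3\binom c2$, we get $0\le m_2\le k\sqrt{2k}/3$, so $N=O(k^{3/2})$.

Now suppose that $n\ge2k$ and $k\ge12$. Let $c$ be the largest integer with $4\binom c2\le k$. Given an integer $1\le v<\binom{c+1}3$, choose $3\le b\le c$ with $\binom b3\le v<\binom{b+1}3$. Take one column of height $b$ and $v-\binom b3$ further columns of height $3$. As $v-\binom b3<\binom b2$, these columns contribute at most $4\binom b2\le k$ to $m_1$. They contribute exactly $v$ to $m_2$. By Remark 7.1, $N\ge\binom{c+1}3-1=\Omega(k^{3/2})$. $\square$

**Proof of Theorem 7.3.** Since $2\le\rho(k)\le k$, we may assume that $k$ is large.

*Lower bound.* Let $M$ be the largest integer with $\binom{M+1}3\le k$, so that $M=\Theta(k^{1/3})$. Since $\sum_{c\le M}\binom c2=\binom{M+1}3$, Remark 7.1 shows that the subsets of $\{3,\dots,M\}$ give $2^{M-2}$ distinct elements of $\Lambda_k$. Each satisfies $0\le m_a<M^{a+2}$. They therefore lie in at most
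$$\prod_{a=2}^rM^{a+2}\le M^{2r^2}$$
classes of $\sim_r$. By Theorem 6.3, the codimension of $\mathcal A_{k,r}$ is at least $2^{M-2}-M^{2r^2}$, which proves the last claim of the theorem. For $r=\rho(k)$ the codimension is zero, so
$$\rho(k)^2\ge\frac{M-2}{2\log_2M}.$$

*Upper bound.* We use the following theorem of Borwein et al. (1999).

> There is an absolute constant $C$ such that, if $f(z)=\sum_{j=0}^h f_jz^j$ has $|f_j|\le1$ for all $j$ and $f_0\neq0$, then the multiplicity of $1$ as a zero of $f$ is at most $C\sqrt{h(1-\log|f_0|)}$.

Suppose that $\lambda\sim_r\nu$ and $\lambda\neq\nu$. For $c\ge1$, let $g_c$ be the number of columns of height $c$ in $\lambda$ minus the number in $\nu$. Put $g_0=-\sum_{c\ge1}g_c$. Then
$$\sum_c g_c\binom ca=0\quad(0\le a\le r+1),\qquad \sum_c|g_c|\binom c2\le2k. \tag{5}$$
So the nonzero polynomial $g(z)=\sum_cg_cz^c$ has a zero of multiplicity at least $r+2$ at $1$. The equations for $a=0,1$ give
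$$g_1=-\sum_{c\ge2}c\,g_c,\qquad g_0=\sum_{c\ge2}(c-1)g_c.$$
Together with (5), these show that $|g_c|\le4k$ for every $c$.

Let $e$ be the least index with $g_e\neq0$. For an integer $h\ge1$, let $B=\{b>e+h: g_b\neq0\}$. Each $b\in B$ has $\binom b2\ge h^2/2$, so $|B|\le4k/h^2$ by (5). We remove these terms by forming
$$\tilde g=\prod_{b\in B}\Big(b-z\frac{d}{dz}\Big)g=\sum_{c=e}^{e+h}g_c\prod_{b\in B}(b-c)\,z^c.$$
Each differential operator lowers the multiplicity of the zero at $1$ by at most one. Also, $0<b-c\le b-e$ in every factor of the sum. Hence
$$f(z)=\frac{\tilde g(z)}{4k\,z^e\prod_{b\in B}(b-e)}$$
is a polynomial of degree at most $h$, its coefficients have absolute value at most $1$, and $|f(0)|\ge1/(4k)$. The quoted theorem gives
$$r+2\le\frac{4k}{h^2}+C\sqrt{h(1+\log4k)}.$$
Taking $h=\lceil k^{2/5}(\log k)^{-1/5}\rceil$, we obtain $r=O(k^{1/5}(\log k)^{2/5})$. For every larger $r$, the classes of $\sim_r$ are singletons, and Theorem 6.3 gives $\mathcal A_{k,r}=\mathcal E_k$. $\square$
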